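# Probing Noise and the Worst-Case $H_\infty$ Margin of Model-Free λ-Policy Iteration for Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines how much unmodeled dynamics off-policy least-squares λ-policy iteration (λ-PI) can tolerate in discrete-time linear quadratic regulation. The margin is the largest $H_\infty$ radius within which every stable linear time-invariant perturbation leaves the learned Q-function within a fixed small tolerance of the optimal one, and the learned gain stabilizing. We take a controllable plant, $0<\lambda\le1$, a stabilizing but nonoptimal behavior gain, and a fixed level of excitation. Under these conditions we find the margin of every probing signal up to constant factors. For a sum of sinusoids in steady state, it is the inverse fourth root of the normalized additive energy of the spectrum. For $N$ samples of Gaussian white noise, it is of order $N^{-1/4}$, whereas certainty equivalence on the same data keeps a constant margin. The worst perturbation depends on the probing signal. In a scalar example, perturbations of vanishing norm carry the iteration from the optimal gain to a destabilizing one. Finally, among the regression weights $|\zeta|^{p-4}$, $p\ge1$, where $\zeta$ is the data sample, only $p=2$ gives a margin bounded below in terms of the excitation level alone.**

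***Index Terms*— Additive energy, off-policy reinforcement learning, policy iteration, probing noise, unmodeled dynamics.**

## I. Introduction

Adaptive dynamic programming (ADP) solves the linear quadratic regulation (LQR) problem without a model by fitting Bellman equations to recorded transitions in the least-squares (LS) sense [1], [2]. The λ-policy iteration (λ-PI) algorithm [3] joins value iteration (VI, $\lambda=0$) to policy iteration (PI, $\lambda=1$). Yang *et al.* [4] developed it for LQR and showed that its off-policy form is unaffected by the probing noise. Their argument needs the measured signal to be the exact state of a linear plant. The regression then has zero residual, so all sufficiently rich probing signals give the same answer.

Physical plants have unmodeled dynamics, which [4] leaves for future work. Such dynamics can defeat adaptive controllers [5], and signal normalization is a classical defense [6]. In ADP, small-gain designs treat dynamic uncertainty [7], and singular perturbation arguments treat fast hidden modes [8]. Inexact PI is known to tolerate small evaluation errors [9], [10], and the bias due to a hidden state has been computed in a Gaussian example [11]. Margins in terms of excitation levels are available for a certainty-equivalent scheme [12], and a statistical gap between model-based and model-free methods is established in [13]. These results do not say whether a small $H_\infty$ perturbation causes a small error in the Bellman regression, or how the answer depends on the probing noise.

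This article answers both questions. The Bellman residual is quadratic in the data, so its LS fit depends on fourth moments, while an $H_\infty$ bound controls only second moments. A filter of small gain can align the phases of the probing signal and compress it into tall pulses, which then dominate the regression. Pulse compression is familiar from radar [14]. We also use the majorant property of fourth moments [15] and frequency sets with distinct pairwise sums, which are classical in harmonic analysis [16] and in Volterra kernel measurement [17].

The contributions are listed below. They hold for a controllable plant, $0<\lambda\le1$, a stabilizing nonoptimal behavior gain, and a small tolerance on the learned Q-function.

1) At a fixed excitation level, the worst-case margin of each probing signal is determined up to constants (Theorems 1 and 2). For sinusoidal probing in steady state, it is an explicit function of the spectrum and the fourth moment (Theorem 3).
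2) For almost every realization of Gaussian white probing, the margin is of order $N^{-1/4}$. More data therefore make the standard algorithm less robust in the worst case (Theorem 4).
3) Under Gaussian probing, the error reaches the controller. Vanishing perturbations cause a constant gain error for underactuated plants under a rank condition (Theorem 5), and instability in a scalar example (Theorem 7).
4) Among the weights $|\zeta|^{p-4}$ with $p\ge1$, exactly one removes the effect for all probing signals (Theorem 6).

Section II defines the margin, and Section III proves the bounds. Section IV treats the choice of probing signal and weight. Section V gives the unstable example, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm. Constant matrices and quadratic forms carry the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. FIR filters are real, causal, and of finite impulse response. The positive constants $c,C$ may change from line to line. They depend on the nominal problem and the algorithm parameters. Unless stated otherwise, they do not depend on the probing signal, the record length, or the perturbation.

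## II. Problem Formulation

### A. Plant With Unmodeled Dynamics

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w=\Delta y,\qquad y_k=(x_k,u_k)\in\mathbb R^{n+m}.\tag{1}$$
The unknown filter $\Delta$ lies in the $H_\infty$ closure of the FIR filters, which contains all stable proper rational filters. The stage cost is $y^TWy$ with $W=\operatorname{diag}(Q,R)$.

*Assumption 1:* $(A,B)$ is controllable, $Q\succ0$, $R\succ0$, and the behavior gain $K_b$ makes $A_b=A+BK_b$ Schur stable. □

This assumption is in force throughout. Put $\Theta=[A\ \ B]$, $S_K=[I\ \ K^T]^T$, $A_K=\Theta S_K$, and $S_b=S_{K_b}$. A *critic* is a symmetric matrix $H$ with $H_{uu}\succ0$, representing the Q-function $y^THy$. Its greedy gain and value matrix are
$$K(H)=-H_{uu}^{-1}H_{ux},\qquad P(H)=S_H^THS_H,\qquad S_H=S_{K(H)}.$$
Let $P^*\succ0$ solve the nominal algebraic Riccati equation, and set $H^*=W+\Theta^TP^*\Theta$ and $K^*=K(H^*)$. Then $P(H^*)=P^*$.

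Fix $\varepsilon_0>0$ such that
$$\varepsilon_0\|S_K(zI-A_K)^{-1}\|_\infty\le\tfrac12\quad\text{for }K\in\{K_b,K^*\}.\tag{2}$$
By the small-gain theorem, $K_b$ and all gains near $K^*$ stabilize (1) whenever $\|\Delta\|_\infty\le\varepsilon_0$.

### B. Data Collection

The input is $u_k=K_bx_k+e_k$ with probing noise $e\ne0$. Thus $e=Jy$ with $J=[-K_b\ \ I]$. The samples are $\zeta_k=(y_k,x_{k+1})$. Two kinds of experiment are treated together.

1) *Finite experiment:* The plant starts at rest, all signals vanish for $k<0$, and $\langle f\rangle=N^{-1}\sum_{k=0}^{N-1}f_k$.
2) *Steady-state experiment:* The probing noise is $e_k=\sum_{\omega\in\Omega}c_\omega \mathrm e^{\mathrm i\omega k}$, where $\Omega=-\Omega\subset\mathbb R/2\pi\mathbb Z$ is finite and $c_{-\omega}=\bar c_\omega\neq0$. Signals are steady-state responses, and $\langle\cdot\rangle$ is the long-run average. For periodic $e$, this is the average over one period.

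Write $\|f\|_p=\langle|f|^p\rangle^{1/p}$ for $p\ge1$, and $f^-_k=f_{k-1}$. In both cases $\|f^-\|_p\le\|f\|_p$. Hence a causal filter with summable impulse response is bounded in $\|\cdot\|_p$, uniformly over experiments. If $\zeta^0$ denotes the data for $\Delta=0$, then
$$\|\zeta^0\|_p\le C\|e\|_p,\qquad\|\zeta-\zeta^0\|_p\le C\|w\|_p.\tag{3}$$

### C. Off-Policy λ-PI

For $\lambda\in[0,1]$ and symmetric $\Xi$, define quadratic forms in $\zeta=(y,x_+)$ by
$$b_H=y^T(H-W)y-x_+^TP(H)x_+,\qquad \varphi_{H,\Xi}=y^T\Xi y-\lambda x_+^TS_H^T\Xi S_Hx_+.$$
The composite Bellman equation for the update $H^+=H+\Xi$ is
$$y^TH^+y=y^TWy+x_+^TS_H^T\big[(1-\lambda)H+\lambda H^+\big]S_Hx_+,$$
which is $b_H+\varphi_{H,\Xi}=0$.

Fix $p\in[1,\infty)$. For a quadratic form $q$, let $q[\zeta]$ be the signal $|\zeta_k|^{p/2-2}q(\zeta_k)$, taken as zero where $\zeta_k=0$. Let $\mathcal R(P)=P(W+\Theta^TP\Theta)$ denote the Riccati operator, that is, the value matrix of the critic $W+\Theta^TP\Theta$.

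**Algorithm 1** Off-Policy λ-PI With Weight $|\zeta|^{p-4}$

1. Begin with $H_0=W+\Theta^TP_0\Theta$, where $P_0\succeq0$ and $\mathcal R(P_0)\preceq P_0$.
2. *Data collection phase:* Record $\zeta$ once.
3. *Learning phase:* For $i=0,1,\dots$, compute
$$H_{i+1}=\Psi(H_i):=H_i+\arg\min_\Xi\big\|b_{H_i}[\zeta]+\varphi_{H_i,\Xi}[\zeta]\big\|_2.\tag{4}$$
4. *Implementation phase:* Apply $K(H_\infty)$, where $H_\infty=\lim_iH_i$.

*Remark 1:* The standard, unweighted algorithm is the case $p=4$. For $\lambda=1$ it is the regression of [1] on a fixed batch. The initial condition is that of [4], and the learning phase uses no model. The regression in [4] has $n(n+1)/2$ further unknowns. We remove them because on exact data all its columns are quadratic forms in $y$, so they cannot be independent. □

Passing to the limit in the normal equations of (4) shows that any limiting critic satisfies
$$F(H_\infty,\Xi;\zeta):=\big\langle\varphi_{H_\infty,\Xi}[\zeta]\;b_{H_\infty}[\zeta]\big\rangle=0\quad\text{for all }\Xi.\tag{5}$$

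### D. Margin, Excitation, and Compression

*Definition 1 (Margin):* Fix $H_0$ and a tolerance $\delta>0$. Algorithm 1 *succeeds* if its iterates are uniquely defined critics, they converge to a critic with $\|H_\infty-H^*\|\le\delta$, and $K(H_\infty)$ stabilizes (1). The margin $\varepsilon_p(e)$ is the supremum of all $\varepsilon\in[0,\varepsilon_0]$ such that it succeeds for every $\Delta$ with $\|\Delta\|_\infty\le\varepsilon$. The margin is zero if there is no such $\varepsilon$. □

*Definition 2 (Excitation Level and Compression Gain):* Let $\mathcal Y\Xi=(y^T\Xi y)[\zeta^0]$, and define
$$\kappa_p(e)=\min_{\|\Xi\|=1}\frac{\|\mathcal Y\Xi\|_2}{\|e\|_p^{p/2}},\qquad \Lambda_p(e)=\sup_{\|D\|_\infty\le1}\frac{\|De\|_p}{\|e\|_p},$$
where $D$ ranges over $1\times m$ FIR filters. □

The usual rank condition of ADP is $\kappa_p>0$. The gain $\Lambda_p$ depends on the probing signal alone, and it is unchanged if $D$ ranges over the closure of the FIR filters. By (3), $\kappa_p\le C$. Selecting one coordinate of $e$ gives $\Lambda_p\ge1/m$.

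## III. Robustness Margin: Theoretical Discussion

### A. Lower Bound

Put $\vartheta=\min\{1,p/2\}$.

*Lemma 1:* If $\|\zeta\|_p\le s$ and $\|\eta\|_p\le ts$ with $t\le1$, then every quadratic form $q$ satisfies
$$\|q[\zeta]\|_2\le \|q\|s^{p/2},\qquad\|q[\zeta+\eta]-q[\zeta]\|_2\le C\|q\|t^\vartheta s^{p/2}.$$

*Proof:* Let $\|q\|=1$ and $f(a)=|a|^{p/2-2}q(a)$. Then $|f(a)|\le|a|^{p/2}$, which gives the first bound. Also $|\nabla f(a)|\le C|a|^{p/2-1}$ for $a\neq0$.

For $p\ge2$, this yields $|f(a+b)-f(a)|\le C|b|(|a|+|b|)^{p/2-1}$, and Hölder's inequality applies. For $p<2$, we have $|f(a+b)-f(a)|\le C|b|^{p/2}$, by the bound on $f$ if $|a|\le2|b|$ and by the bound on $\nabla f$ otherwise. ■

Let $\mathcal M_H\Xi=\Theta^TS_H^T\Xi S_H\Theta$. Its spectral radius is $\rho(A_{K(H)})^2$. On the open set $\mathcal U$ of critics with $A_{K(H)}$ Schur stable, the exact update is
$$\Psi_0(H)=H-L_H^{-1}(H-W-\mathcal M_HH),\qquad L_H=I-\lambda\mathcal M_H.$$
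The first part of the next lemma is the convergence result of [4], proved here for completeness. The second is a standard persistence argument, similar to [9].

*Lemma 2:* The $\Psi_0$-orbit of $H_0$ stays in $\mathcal U$ and converges to $H^*$. Let $\mathcal N\subset\mathcal U$ be a compact neighborhood of its closure. If a map $\Psi$ satisfies $\|\Psi-\Psi_0\|_{C^1(\mathcal N)}\le\eta\le c$, then the $\Psi$-orbit of $H_0$ stays in $\mathcal N$ and converges to a limit within $C\eta$ of $H^*$.

*Proof:* Suppose $H_i=W+\Theta^TP_i\Theta$ with $P_i\succeq0$ and $\mathcal R(P_i)\preceq P_i$. Put $K=K(H_i)$, $\mathcal AP=A_K^TPA_K$, and $\mathcal TP=Q+K^TRK+\mathcal AP$. Since $\mathcal TP_i=\mathcal R(P_i)\preceq P_i$ and $Q\succ0$, the matrix $A_K$ is Schur stable.

Then $H_{i+1}=W+\Theta^TP_{i+1}\Theta$, where $P_{i+1}=(1-\lambda)\mathcal TP_i+\lambda\mathcal TP_{i+1}$. The operator $(I-\lambda\mathcal A)^{-1}=\sum_j\lambda^j\mathcal A^j$ preserves order. Hence $P_{i+1}\succeq0$ and
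$$P_{i+1}-P_i=(I-\lambda\mathcal A)^{-1}(\mathcal R(P_i)-P_i)\preceq\mathcal R(P_i)-P_i\preceq0.$$
Moreover, $\mathcal R(P_{i+1})\preceq\mathcal TP_{i+1}=P_{i+1}+(1-\lambda)\mathcal A(P_{i+1}-P_i)\preceq P_{i+1}$. By induction, $P_i$ decreases to a positive semidefinite fixed point of $\mathcal R$, which must be $P^*$.

We have $D\Psi_0(H^*)=(1-\lambda)L_{H^*}^{-1}\mathcal M_{H^*}$. Its spectral radius is at most $(1-\lambda)r/(1-\lambda r)<1$, where $r=\rho(A_{K^*})^2$. In a suitable norm, $\Psi_0$ therefore contracts a closed ball around $H^*$ in $\mathcal N$. For small $\eta$, the map $\Psi$ contracts this ball into itself, and its fixed point is within $C\eta$ of $H^*$. The exact orbit enters the interior of the ball in finitely many steps, and for small $\eta$ so does the perturbed orbit. ■

*Lemma 3:* Let $\kappa_p>0$, and let $w$ in (1) be any signal with $\|w\|_p\le t\|e\|_p$, where $t^\vartheta\le c\kappa_p$. Then the iterates (4) are uniquely defined and converge, and $\|H_\infty-H^*\|\le Ct^\vartheta/\kappa_p$.

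*Proof:* Scale the data so that $\|e\|_p=1$, and put $d=t^\vartheta$ and $\kappa=\kappa_p$. By (3) and Lemma 1, the linear map $q\mapsto q[\zeta]-q[\zeta^0]$ has norm $O(d)$.

Let $E_H\Xi=\varphi_{H,\Xi}[\zeta]$. On nominal data $x_+=\Theta y$, so
$$E_H=\mathcal YL_H+O(d)\quad\text{in }C^1(\mathcal N).\tag{6}$$
For $d\le c\kappa$, the operator $E_H$ is thus injective, and its pseudoinverse satisfies $\|E_H^\dagger\|\le C/\kappa$.

The form $q_H=b_H+\varphi_{H,\Psi_0(H)-H}$ vanishes on nominal data. Hence $q_H[\zeta]=O(d)$ in $C^1(\mathcal N)$, and
$$\Psi(H)-\Psi_0(H)=-E_H^\dagger\,q_H[\zeta].$$
Let a prime denote a directional derivative in $H$. By (6), $E'=EL^{-1}L'+O(d)$. It follows that $E^\dagger E'=O(1)$ and $(I-EE^\dagger)E'=O(d)$. Therefore
$$(E^\dagger)'=-E^\dagger E'E^\dagger+(E^*E)^{-1}\big[(I-EE^\dagger)E'\big]^*=O(\kappa^{-1}+d\kappa^{-2})=O(\kappa^{-1}).$$
So $\|\Psi-\Psi_0\|_{C^1(\mathcal N)}\le Cd/\kappa$, and Lemma 2 applies. ■

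*Theorem 1 (Guaranteed Margin):* For $\lambda\in[0,1]$, $p\ge1$, and every experiment with $\kappa_p>0$,
$$\varepsilon_p(e)\ge c\,\kappa_p(e)^{1/\vartheta}/\Lambda_p(e).$$
When $\|\Delta\|_\infty$ is at most the right-hand side, $\|H_\infty-H^*\|\le C(\Lambda_p\|\Delta\|_\infty)^\vartheta/\kappa_p$.

*Proof:* For $\|\Delta\|_\infty\le\varepsilon_0$, (2) gives $y=Te$ for a closed-loop filter with $\|T\|_\infty\le C$. Applying Definition 2 to each row of $\Delta T$ gives $\|w\|_p\le C\Lambda_p\|\Delta\|_\infty\|e\|_p$. Lemma 3 yields the error bound.

Since $\kappa_p\le C$ and $\Lambda_p\ge1/m$, a small $c$ makes the stated radius at most $\varepsilon_0$. It also makes the error at most $\delta$ and puts $K(H_\infty)$ close enough to $K^*$ to stabilize (1). ■

### B. Matching Upper Bound

*Assumption 2:* One of the following holds.

a) $0<\lambda\le1$ and $K_b\ne K^*$.

b) $\lambda=0$, $p=4$, and $A_b^TP^*A_b$ is not a scalar multiple of $P^*$. □

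For $v\in\mathbb R^n$ and a scalar signal $g$, put $\zeta^{v,g}=(S_bv\,g^-,\ v\,g)$. This is the change in the data when $vg^-$ is added to the state.

*Lemma 4:* Under Assumption 2, there exist $\delta_0,t_0>0$ and at most two pairs $(v,\Xi)$, all independent of the experiment, with the following property. For every $g$ with $0<\|g\|_p\le8\|g^-\|_p$, one of the pairs satisfies
$$F(H,\Xi;\zeta^{v,g}+\eta)\ne0\quad\text{whenever }\|H-H^*\|\le\delta_0,\ \ \|\eta\|_p\le t_0\|g\|_p.\tag{7}$$
In case a), one pair suffices.

*Proof:* Normalize $v^TP^*v=1$ and put $\mu=v^TA_b^TP^*A_bv$. Then
$$b_{H^*}(\zeta^{v,g})=\mu(g^-)^2-g^2.$$
We first find a pair with
$$|F(H^*,\Xi;\zeta^{v,g})|\ge c\|g\|_p^p.\tag{8}$$

*Case a).* Since $A_b$ is Schur stable, $A_b^TP^*A_b\succeq P^*$ is impossible. The directions with $\mu<1$ thus form a nonempty open set. Choose one with $K_bv\ne K^*v$. Then $S_bv$ and $S_{K^*}v$ are linearly independent, so some symmetric $\Xi$ satisfies
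$$v^TS_b^T\Xi S_bv=\mu,\qquad\lambda v^TS_{K^*}^T\Xi S_{K^*}v=1.$$
With this choice, $\varphi_{H^*,\Xi}=b_{H^*}$ on $\zeta^{v,g}$.

Fix $\theta\in(\sqrt\mu,1)$. If $|g_k|>\theta|g_{k-1}|$, then $|b_{H^*}(\zeta^{v,g}_k)|\ge(1-\mu/\theta^2)g_k^2$ and $c|g_k|\le|\zeta_k^{v,g}|\le C|g_k|$. Hence, for every $k$,
$$b_{H^*}[\zeta^{v,g}]_k^2\ge c\big(|g_k|^p-\theta^p|g_{k-1}|^p\big),$$
because the right-hand side is nonpositive in the remaining case. Averaging gives (8).

*Case b).* Choose $v_1,v_2$ with $\mu_1\ne\mu_2$, and $\Xi_j$ with $v_j^TS_b^T\Xi_jS_bv_j=1$. Then
$$F(H^*,\Xi_j;\zeta^{v_j,g})=\mu_j\|g^-\|_4^4-\langle(g^-)^2g^2\rangle.$$
One of these two numbers has modulus at least $\frac12|\mu_1-\mu_2|\,8^{-4}\|g\|_4^4$, which is (8).

Near $H^*$ we have $H_{uu}\succ0$, and the forms $b_H$ and $\varphi_{H,\Xi}$ are Lipschitz in $H$. By Lemma 1 and the Cauchy–Schwarz inequality, the values of $F$ in (7) and (8) differ by at most $C(\delta_0+t_0^\vartheta)\|g\|_p^p$. Taking $\delta_0$ and $t_0$ small proves (7). ■

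From now on, $\delta\le\delta_0$ whenever Assumption 2 is used.

*Theorem 2 (Converse):* Under Assumption 2, every experiment satisfies
$$\varepsilon_p(e)\le C/\Lambda_p(e).$$

*Proof:* If $\Lambda_p<4$, this follows from $\varepsilon_p\le\varepsilon_0$. Otherwise, choose an FIR filter $D$ with $\|D\|_\infty\le1$ and $\|De\|_p\ge\frac12\Lambda_p\|e\|_p$.

The filter $D_1=z(D-D(\infty))$ is FIR and has norm at most 2. For $\alpha>0$, the signal $g=\alpha D_1e$ satisfies $g^-=\alpha(D-D(\infty))e$. Hence
$$\tfrac14\alpha\Lambda_p\|e\|_p\le\|g^-\|_p\le\|g\|_p\le2\alpha\Lambda_p\|e\|_p.$$
By (3), taking $\alpha=C/\Lambda_p$ with $C$ large gives $\|\zeta^0\|_p\le t_0\|g\|_p$. Take $v$ from Lemma 4 and set
$$\Delta=\alpha(I-z^{-1}A_b)\,vD_1J.\tag{9}$$
Then $\|\Delta\|_\infty\le C/\Lambda_p$. Since $Jy=e$, we have $w=vg-A_bvg^-$, so the data are exactly $\zeta^0+\zeta^{v,g}$. By (5) and (7), the iterates cannot converge to a point within $\delta_0$ of $H^*$. ■

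*Remark 2:* The proof uses only (5), so it holds for every initial critic. Limits of LS policy iteration with instrumental variables [18] satisfy (5) with $\lambda=0$ and $p=4$. Case b) therefore covers that method as well. □

### C. Spectral Form of the Margin

*Definition 3 (Additive Energy):* For a steady-state experiment, let
$$\mathcal E(e)=\sum_{\omega_1+\omega_2=\omega_3+\omega_4}|c_{\omega_1}||c_{\omega_2}||c_{\omega_3}||c_{\omega_4}|,$$
where $\omega_j\in\Omega$ and sums are taken modulo $2\pi$. □

*Theorem 3 (Margin of the Unweighted Algorithm):* In steady state, $\Lambda_4(e)=\mathcal E(e)^{1/4}/\|e\|_4$. Consequently, under Assumption 2 with $p=4$,
$$c\,\kappa_4(e)\,\frac{\|e\|_4}{\mathcal E(e)^{1/4}}\le\varepsilon_4(e)\le C\,\frac{\|e\|_4}{\mathcal E(e)^{1/4}}.\tag{10}$$

*Proof:* If $\|D\|_\infty\le1$, the Fourier coefficients of $g=De$ obey $|g_\omega|\le|c_\omega|$. As in [15],
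$$\|g\|_4^4=\sum_{\omega_1+\omega_2=\omega_3+\omega_4}g_{\omega_1}g_{\omega_2}\bar g_{\omega_3}\bar g_{\omega_4}\le\mathcal E(e).$$

Conversely, interpolate the unit row vectors $c_\omega^*/|c_\omega|$ linearly around the circle. This gives a continuous function $\sigma$ with $|\sigma|\le1$ and $\sigma(-\omega)=\overline{\sigma(\omega)}$. Its Fejér means have real coefficients, have norm at most one, and converge uniformly to $\sigma$. The coefficients of their outputs thus tend to $|c_\omega|$, and the fourth moments tend to $\mathcal E(e)$. A delay makes each mean causal without changing the fourth moment. Now (10) follows from Theorems 1 and 2. ■

## IV. Robustness Margin: Implementation Discussion

### A. Sinusoidal Probing

Call $\Omega$ a *Sidon spectrum* if $\omega_1+\omega_2=\omega_3+\omega_4\ne0$ in $\Omega$ implies $\{\omega_1,\omega_2\}=\{\omega_3,\omega_4\}$. Almost every choice of positive frequencies has this property.

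*Corollary 1:* Let $p=4$, let Assumption 2 hold, and consider a steady-state experiment.

1) If $\Omega=\{\pm\omega_0,\dots,\pm s\omega_0\}$ with $0<s\omega_0<\pi$ and all $|c_\omega|$ are equal, then $\varepsilon_4(e)\le Cs^{-1/4}\|e\|_4/\|e\|_2$.
2) If $\Omega$ is a Sidon spectrum, then $\varepsilon_4(e)\ge c\kappa_4(e)$ for any number of sinusoids.
3) Suppose a Sidon spectrum splits into two symmetric parts, each contributing at least $\sigma\|e\|_2^2I$ to the nominal covariance $\langle yy^T\rangle$. Then $\kappa_4(e)\ge\sigma$.

*Proof:* See the Appendix. ■

Harmonic multisines with a low crest factor [19] are a standard choice in identification. For Bellman regression, their worst-case margin tends to zero as harmonics are added.

### B. White Probing

In this subsection the $e_k$ are independent standard Gaussian vectors, and the experiment is finite, of length $N$.

*Theorem 4 (Margin Versus Record Length):* For every $p\ge1$, $\kappa_p$ converges almost surely to a positive constant. If $p\ge2$ and Assumption 2 holds, then almost surely, for all large $N$,
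$$cN^{1/p-1/2}\le\varepsilon_p(e)\le CN^{1/p-1/2}.$$
In particular, the unweighted algorithm has a margin of order $N^{-1/4}$.

*Proof:* The nominal data differ from their stationary version by an exponentially decaying term. By Lemma 1 and the ergodic theorem, $\mathcal Y^*\mathcal Y$ and $\|e\|_p$ converge almost surely. By controllability, the stationary $y_k$ is a nondegenerate Gaussian vector. No nonzero quadratic form vanishes on it almost surely, so the limit of $\kappa_p$ is positive.

For $p\ge2$ and $\|D\|_\infty\le1$,
$$\|De\|_p\le N^{1/2-1/p}\|De\|_2\le N^{1/2-1/p}\|e\|_p.$$
Thus $\Lambda_p\le N^{1/2-1/p}$.

For the reverse bound use one input channel, still denoted by $e$, and put
$$f(\omega)=\sum_{j=0}^{N-1}(1-j/N)e_j\mathrm e^{-\mathrm ij\omega}.$$
Let $\sum_j\sigma_j\mathrm e^{-\mathrm ij\omega}$ be the Fourier series of $\bar f/|f|$. The delayed Fejér mean
$$D(z)=\sum_{|j|<N}(1-|j|/N)\sigma_jz^{-(N-1+j)}$$
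is FIR and has norm at most one. It satisfies
$$(De)_{N-1}=\sum_{j=0}^{N-1}(1-j/N)\sigma_{-j}e_j=\frac1{2\pi}\int_{-\pi}^{\pi}|f|\,d\omega=:I_N.$$
We have $\mathbb E|f|^2\ge N/3$ and $\mathbb E|f|^4\le3(\mathbb E|f|^2)^2$, so Hölder's inequality gives $\mathbb EI_N\ge\sqrt N/3$. By Parseval's identity, $I_N$ is 1-Lipschitz in $(e_0,\dots,e_{N-1})$. Gaussian concentration [20] then gives
$$\Pr(I_N<\sqrt N/4)\le \mathrm e^{-N/288}.$$
By the Borel–Cantelli lemma, $\Lambda_p\ge cN^{1/2-1/p}$ for all large $N$. Theorems 1 and 2 finish the proof. ■

*Remark 3:* On the same data, the linear LS estimate $\hat\Theta$ obeys
$$\|\hat\Theta-\Theta\|\le\|w\|_2\big/\lambda_{\min}(\langle yy^T\rangle)^{1/2}.$$
For large $N$ and small $\|\Delta\|_\infty$, this is at most $C\|\Delta\|_\infty$, uniformly in $\Delta$. The Riccati solution is smooth in $\Theta$. Certainty equivalence therefore has a margin bounded below independently of $N$. □

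The harmful perturbation need not change with $N$. The first statement below is in the spirit of the divergence results for worst-case identification [21].

*Corollary 2:* Let $p>2$ and $0<\varepsilon\le\varepsilon_0$, and let Assumption 2a) hold.

1) For almost every realization of $e$, there is a residual set of $\Delta$ in the ball $\|\Delta\|_\infty\le\varepsilon$ for which Algorithm 1 fails at infinitely many $N$.
2) There is a causal nonlinear operator $y\mapsto w$ of $\ell^2$ gain at most $\varepsilon$, fixed before $e$ is drawn, for which Algorithm 1 almost surely fails at all large $N$.

*Proof:* See the Appendix. ■

We next show that the error reaches the gain. For $p=4$, the map $\Psi$ depends on the data only through the tensor $\mathfrak m=\langle\zeta^{\otimes4}\rangle$. The dependence is smooth wherever the normal equations are nonsingular. Let $\mathfrak m_\infty$ be the limit of $\mathfrak m$ on nominal data.

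*Lemma 5 (Pulse Synthesis):* Fix $\tau>0$ and $v_1,\dots,v_\ell\in\mathbb R^n$, and put $v_0=v_{\ell+1}=0$. There are FIR filters $\Delta_N$, depending on $e$, such that $\|\Delta_N\|_\infty=O(N^{-1/4}\sqrt{\log N})$ with probability tending to one, and
$$\mathfrak m\to\mathfrak m_\tau:=\mathfrak m_\infty+\tau\sum_{j=0}^\ell(S_bv_j,v_{j+1})^{\otimes4}\quad\text{in probability}.$$

*Proof:* Let $L=\lfloor N/2\rfloor$ and $V(z)=\sum_jv_jz^{-j}$. On one input channel, take the matched filter
$$D(z)=\frac{(\tau N)^{1/4}}{L}\sum_{j=0}^{L-1}e_{L-1-j}z^{-j},$$
and set $\Delta_N=(zI-A_b)VDJ$. This adds $Vg$ to the state, where $g=De$.

By the Salem–Zygmund inequality [22], the sum in $D$ has supremum $O(\sqrt{L\log L})$ on the circle with probability tending to one. This gives the norm bound.

By the law of large numbers, $g_{L-1}^4/N\to\tau$. Every other $g_k$ is $(\tau N)^{1/4}/L$ times a centered quadratic Gaussian polynomial of variance at most $L$. By hypercontractivity [23], that polynomial has fourth moment at most $81L^2$. Hence $N^{-1}\sum_{k\ne L-1}g_k^4\to0$ in probability. By Hölder's inequality, these values do not affect the limit of $\mathfrak m$.

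The peak affects $\ell+1$ samples, at which $\zeta^0$ is bounded in probability. Its cross terms with $\zeta^0$ are therefore $O(N^{-1/4})$ in probability, and its own contribution is the stated sum. ■

*Theorem 5 (Convergence to a Wrong Gain):* Let $p=4$, $0<\lambda\le1$, $m<n$, and $\operatorname{rank}(K^*-K_b)=m$. There is $\delta_1>0$ such that the following holds with probability tending to one. For some FIR $\Delta$ with $\|\Delta\|_\infty\le CN^{-1/4}\sqrt{\log N}$, Algorithm 1 converges and $\|K(H_\infty)-K^*\|\ge\delta_1$.

*Proof:* By Lemma 2, for $\mathfrak m$ near $\mathfrak m_\infty$ the iterates converge to a solution $H(\mathfrak m)$ of (5) near $H^*$. At $(H^*,\mathfrak m_\infty)$, the derivative of (5) in the direction $X$ is
$$\mathcal B(\Xi,X)=\mathbb E\big[y^T(L_{H^*}\Xi)y\cdot y^T\big((I-\mathcal M_{H^*})X\big)y\big].$$
This bilinear form is nondegenerate, so $H(\mathfrak m)$ is smooth.

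Define the quadratic forms
$$U(v)=v^TS_b^T\Xi S_bv,\quad Z(v)=\lambda v^TS_{K^*}^T\Xi S_{K^*}v,\quad M(v)=v^TA_b^TP^*A_bv,\quad \Pi(v)=v^TP^*v.$$
The derivative $\dot H$ of $H(\mathfrak m_\tau)$ at $\tau=0$ satisfies
$$-\mathcal B(\Xi,\dot H)=\sum_{j=0}^\ell\big(U(v_j)-Z(v_{j+1})\big)\big(M(v_j)-\Pi(v_{j+1})\big).\tag{11}$$

Suppose that $DK(H^*)\dot H=0$ for every choice of $v_1,\dots,v_\ell$. The map $DK(H^*)$ is onto $\mathbb R^{m\times n}$. Hence the right-hand side of (11) vanishes for all $\Xi$ in a space of dimension $mn$, namely the $\mathcal B$-annihilator of $\ker DK(H^*)$.

Take such a $\Xi$. The sequence $(v)$ gives $UM+Z\Pi\equiv0$. The sequence $(v,v)$ then gives $U\Pi+ZM\equiv0$. Since $A_b$ is Schur stable, $M^2-\Pi^2$ is a nonzero polynomial. Therefore $U=Z=0$.

We now count the $\Xi$ with $U=Z=0$. In the coordinates $(x,e)$, the condition $U=0$ means $y^T\Xi y=e^T(Gx+G_1e)$ with $G_1$ symmetric. With $\tilde K=K^*-K_b$, the condition $Z=0$ says that $\tilde K^T(G+G_1\tilde K)$ is skew-symmetric. As $\tilde K$ has full row rank, this means $G+G_1\tilde K=G_2\tilde K$ with $G_2$ skew-symmetric. These $\Xi$ form a space of dimension $m^2<mn$, a contradiction.

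So some sequence and some small $\tau>0$ give $K(H(\mathfrak m_\tau))\ne K^*$. Lemma 5 and the continuity of $H(\mathfrak m)$ finish the proof. ■

### C. Choice of the Weight

*Theorem 6 (The Only Robust Exponent):*

1) Let $p=2$, $\lambda\in[0,1]$, and $\kappa_2(e)>0$. Then $\varepsilon_2(e)\ge c\kappa_2(e)$, and $\|H_\infty-H^*\|\le C\|\Delta\|_\infty/\kappa_2(e)$ within that radius. For finite experiments, the same holds for any causal operator $\Delta$, with its $\ell^2$ gain in place of $\|\Delta\|_\infty$.
2) Let $p\in[1,\infty)$, $p\ne2$, and let Assumption 2a) hold. Then there is a sequence of finite experiments with $\inf\kappa_p>0$ and $\varepsilon_p\to0$.

*Proof:* 1) Parseval's identity and causality give $\Lambda_2\le1$, so Theorem 1 applies. For a causal operator of small gain $\varepsilon$, (3) gives $\|w\|_2\le C\varepsilon(\|e\|_2+\|w\|_2)$. Lemma 3 and the small-gain theorem then apply.

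2) For $p>2$, use Theorem 4. For $p<2$, take a record of some length $\ell$ with $\kappa_p>0$, which exists by Theorem 4. Extend its probing signal by zeros to length $\ell L$, where $L$ is a power of two. This does not decrease $\kappa_p$.

The Rudin–Shapiro signs $s_j=\pm1$ satisfy $|\sum_{j<L}s_jz^j|\le\sqrt{2L}$ on the circle [24]. Apply $D=(2L)^{-1/2}\sum_{j<L}s_jz^{-j\ell}$ to a nonzero channel. The output consists of $L$ disjoint scaled copies of that channel. Hence $\Lambda_p\ge cL^{1/p-1/2}\to\infty$, and Theorem 2 applies. ■

The remedy is thus to divide each row of the regression by $|\zeta_k|$. This needs no model and changes nothing on exact data.

*Remark 4:* The margins are worst-case quantities, and two limits of the negative results should be noted.

1) A harmful linear $\Delta$ must be matched to the probing signal. If it is fixed before Gaussian probing is drawn, then $\mathbb E\|w\|_4^4\le C\|\Delta\|_\infty^4$. For small $\Delta$ and large $N$, Lemma 3 then gives success with high probability.
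2) A small harmful $\Delta$ must have long memory. By interpolation between $\ell^2$ and $\ell^\infty$, a filter with $L$ taps has $\ell^4$ gain at most $(nL)^{1/4}\|\Delta\|_\infty$. □

## V. Example Study

Consider the scalar problem
$$x_{k+1}=ax_k+u_k+w_k,\qquad Q=q,\quad R=1,\quad K_b=-a,$$
with the Gaussian probing of Section IV-B and $p=4$.

*Theorem 7 (Loss of Stability):* For each $\lambda\in(0,1]$, there are $a>1$ and $q>0$ such that the following holds with probability tending to one. For some FIR $\Delta$ with $\|\Delta\|_\infty\le CN^{-1/4}\sqrt{\log N}$, Algorithm 1 started at $H_0=H^*$ converges. Its limiting gain makes both the nominal and the true closed loop unstable.

*Proof:* Use Lemma 5 with $\ell=1$ and $v_1=1$. In the coordinates $(x,e,x_+)$, the limiting moments do not depend on $a$ or $q$. They consist of a Gaussian part, with $x,e$ independent standard and $x_+=e$, and masses $\tau$ at $(0,0,1)$ and $(1,0,0)$.

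First consider the limiting parameters $(a,q)=(1,0)$. The critic $\bar H=\operatorname{diag}(0,1)$ has $b_{\bar H}\equiv0$. The linearized update $X\mapsto X^+$ at $\bar H$ minimizes the mean square of
$$y^TX^+y-Vx_+^2,\qquad V=\lambda X^+_{xx}+(1-\lambda)X_{xx}.$$
Write $y^TX^+y=\alpha x^2+2\beta xe+(\gamma+V)e^2$. The loss is
$$(3+\tau)\alpha^2+2\alpha\gamma+3\gamma^2+4\beta^2+\tau V^2,\tag{12}$$
which is strictly convex in $X^+$.

Since $u=0$ means $e=x$, we have
$$s:=\alpha+2\beta+\gamma=X^+_{xx}-V=(1-\lambda)(X_{xx}^+-X_{xx}).$$
For given $s$, the first four terms of (12) have minimum $s^2/h$, where $h=(12+4\tau)/(8+3\tau)$. Minimizing over $X^+_{xx}$ gives
$$X^+_{xx}=\frac{(1-\lambda)(1-\lambda-\lambda\tau h)}{(1-\lambda)^2+\lambda^2\tau h}\,X_{xx}.$$
If $\lambda<1$, choose $\tau>0$ with $\lambda\tau h=1-\lambda$. If $\lambda=1$, choose $\tau=1$. In both cases $X^+_{xx}=0$. As $X^+$ depends on $X$ only through $X_{xx}$, the linearization is nilpotent.

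In a suitable norm, $\Psi$ therefore contracts a fixed ball around $\bar H$ into itself, for all $(a,q,\mathfrak m)$ near $(1,0,\mathfrak m_\tau)$. For $q=0$, the fixed point is $\bar H$ for every $a$ and $\mathfrak m$, because $b_{\bar H}\equiv0$. In general it thus satisfies $|K(H_\infty)|\le C_1q$, with $C_1$ uniform in this neighborhood.

The Riccati equation is $P^2+(1-a^2-q)P=q$, so $H^*\to\bar H$ as $(a,q)\to(1,0)$. Choose $a>1$ close to one, and then $q>0$ so small that $H^*$ lies in the ball and $C_1q<(a-1)/2$. By Lemma 5, with probability tending to one the iterates converge, and $K=K(H_\infty)$ satisfies $a+K>(1+a)/2>1$.

The true characteristic function is $z-a-K-\Delta(z)S_K$. For large $N$ it is negative at $z=1$, and it tends to $+\infty$ along the real axis. It therefore has a zero greater than one. ■

By Remark 3, the certainty-equivalent gain computed from the same data tends to $K^*$.

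## VI. Conclusion

In the presence of unmodeled dynamics, off-policy λ-PI depends on its probing noise. At a fixed excitation level and under Assumption 2, its worst-case margin is, up to constants, the reciprocal of the compression gain of the probing signal. For unweighted regression this gives the additive-energy formula (10), and the order $N^{-1/4}$ for white probing. Sidon spectra avoid the loss in steady state, and the weight $p=2$ avoids it for every exciting signal.

Two questions remain open. The bounds in (10) differ by the excitation level, and convergence to a destabilizing gain has been proved only for the plant of Section V.

## Appendix

*Proof of Corollary 1:* 1) The set $\Omega+\Omega$ has at most $4s+1$ elements. By the Cauchy–Schwarz inequality, Definition 3 has at least $(2s)^4/(4s+1)$ terms. Since $\|e\|_2^2=2s|c_\omega|^2$, we get $\mathcal E\ge\frac45s\|e\|_2^4$. Apply (10).

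2) The only terms of $\mathcal E$ have $(\omega_3,\omega_4)=(\omega_1,\omega_2)$, or $(\omega_3,\omega_4)=(\omega_2,\omega_1)$, or both sums zero. Hence $\mathcal E\le3\|e\|_2^4\le3\|e\|_4^4$. Apply (10).

3) Let $y_\omega$ be the nominal Fourier coefficients. For the two parts $\Omega_1,\Omega_2$, put $\Sigma_j=\sum_{\omega\in\Omega_j}y_\omega y_\omega^*$. The sums $\omega+\omega'$ with $\omega\in\Omega_1$ and $\omega'\in\Omega_2$ are nonzero and distinct. The coefficient of $y^T\Xi y$ at such a sum is $2y_\omega^T\Xi y_{\omega'}$. By Parseval's identity,
$$\|y^T\Xi y\|_2^2\ge4\operatorname{tr}(\Xi\Sigma_1\Xi\Sigma_2)\ge4\sigma^2\|e\|_2^4\|\Xi\|^2.$$
Finally, $\|e\|_4^4\le\mathcal E\le3\|e\|_2^4$, so $\kappa_4\ge\sigma$. ■

*Proof of Corollary 2:* Let $(v,\Xi)$ be the pair from Lemma 4.

1) Let $\mathcal O_j$ be the set of $\Delta$ in the ball for which, at some $N\ge j$, $F(H,\Xi;\zeta)\ne0$ on the whole compact set $\|H-H^*\|\le\delta_0$. A finite record depends continuously on $\Delta$, so $\mathcal O_j$ is open.

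To prove density, take an FIR $\Delta_0$ with $\|\Delta_0\|_\inf`ty<\varepsilon$. Its closed loop is rational and stable, so its data satisfy $\|\zeta\|_p\le C(\Delta_0)\|e\|_p$ for all $N$. Repeat the proof of Theorem 2 with (9) replaced by
$$\Delta=\Delta_0+\alpha\big(I-z^{-1}(A_b+\Delta_0S_b)\big)vD_1J.$$
This adds $\zeta^{v,g}$ to the data of $\Delta_0$. By the proof of Theorem 4, $\alpha=C(\Delta_0)/\Lambda_p\to0$ as $N\to\infty$. Hence $\mathcal O_j$ is dense. By Baire's theorem, $\bigcap_j\mathcal O_j$ is residual.

2) With $e=Jy$, let $g_k=\alpha(\sum_{i=k/2}^{k-1}|e_i|^2)^{1/2}$ for $k=2,4,8,\dots$, and let $g_k=0$ otherwise. Put $w=vg-A_bvg^-$. This operator is causal, and its $\ell^2$ gain is at most $C\alpha\le\varepsilon$ for a small fixed $\alpha$.

Almost surely $g_k\sim\alpha\sqrt{mk/2}$ along the powers of two. Thus $\|g\|_p\le8\|g^-\|_p$ for large $N$, and $\|g\|_p\to\infty$ while $\|\zeta^0\|_p$ stays bounded. The data are $\zeta^0+\zeta^{v,g}$, so Lemma 4 applies. ■
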